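\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\FF{\mathbb{F}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\Sph{\mathcal{S}^2}
\newcommand\MM{\mathcal{M}}
\newcommand\En{\mathcal{E}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Large deviations for the empirical measure of random polynomials: a proof by volumes of balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
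We give a short proof of the large deviation principle for the zeros of random orthogonal polynomials with Gaussian coefficients. The theorem is due to Zeitouni and Zelditch for complex coefficients, and to Butez for real coefficients in a real basis. It assumes the Bernstein--Markov property and the non-thinness of the support. We never compute the joint law of the zeros. Both bounds come from the volume of a ball of polynomials, which is estimated by Lagrange interpolation, and one argument covers the real and the complex case.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\FF$ be $\CC$ (the \emph{complex case}) or $\RR$ (the \emph{real case}), and let $a_0,a_1,\dots$ be independent random variables with density proportional to $e^{-|a|^2}$ on $\FF$. For a basis $(R_0,\dots,R_n)$ of $\FF_n[X]$, the space of polynomials of degree at most $n$, we set
\[
P_n=\sum_{k=0}^n a_kR_k,\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{z_i},
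\]
where $z_1,\dots,z_n$ are the zeros of $P_n$. The basis will be orthonormal in a weighted $L^2$ space. Kac polynomials and elliptic polynomials are the two standard examples.

The large deviations of $\mu_n$ were found by Zeitouni and Zelditch \cite{ZZ} in the complex case. Butez \cite{Butez} rewrote their proof without geometry and added the real case. In the complex case, the shortest proof known to us is that of Garc\'ia-Zelada \cite[Section 4.4]{GZ}. He applies a general Laplace principle for Gibbs measures, proved with relative entropy in the spirit of \cite{DLR}. All these proofs start from the joint law of the zeros and study it as a gas of particles. In the real case this law is a mixture of $\lfloor n/2\rfloor+1$ mutually singular gases. Their constants have to be controlled uniformly, and the lower bound requires configurations that are stable under conjugation, built according to the parity of $n$.

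In this article we stay in the space of coefficients, where the problem is linear. The probability of an event is the fraction of a unit ball that it occupies. If the zeros of $P$ are distributed approximately as $\mu$, then $P$, suitably normalized, lies in a ball for a weighted supremum norm, with a weight given by the potential of $\mu$. The volume of this second ball is read off a Vandermonde determinant, which gives the upper bound. The same estimate shows that most polynomials in this ball have the desired zeros, which gives the lower bound. Real coefficients require only one more remark: the volume of a ball stable under conjugation is essentially the square of the volume of its real part.

Thus there is no joint density, no mixture, no symmetric configuration and no entropy in the proof. We do not use capacities or equilibrium measures either, since non-thinness enters directly through its definition.

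\subsection*{Orthogonal polynomials}

Let $\nu$ be a probability measure on $\CC$ with support $K$, and let $\phi:\CC\to\RR$ be continuous. We assume that, for every $n$,
\[
\|P\|^2=\int|P(z)|^2e^{-n\phi(z)}\,d\nu(z)
\]
defines a (finite) norm on $\CC_n[X]$. We take for $(R_0,\dots,R_n)$ an orthonormal basis, which may depend on $n$. In the real case the $R_k$ are assumed to have real coefficients.

\begin{definition}[Bernstein--Markov property]
The pair $(\phi,\nu)$ has the Bernstein--Markov property if to each $\eps>0$ corresponds a constant $C_\eps$ with
\[
\sup_{z\in K}|P(z)|^2e^{-n\phi(z)}\le C_\eps e^{\eps n}\|P\|^2\qquad\text{for all $n$ and all }P\in\CC_n[X].
\]
\end{definition}

\begin{definition}[Non-thinness, {\cite[Section 3.8]{Ransford}}]\label{def:thin}
The set $K$ is non-thin at $z_0\in\CC$ if $z_0$ is an accumulation point of $K$ and every function $u$ subharmonic near $z_0$ satisfies
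\[
\varlimsup_{z\to z_0,\ z\in K\setminus\{z_0\}}u(z)=u(z_0).
\]
\end{definition}

Let $\MM_1(\CC)$ be the space of probability measures on $\CC$, with the weak topology. On this space we define
\begin{multline*}
I(\mu)=-\iint\log\frac{|z-w|}{\sqrt{1+|z|^2}\sqrt{1+|w|^2}}\,d\mu(z)d\mu(w)\\
+\sup_{z\in K}\left[\int\log\frac{|z-w|^2}{1+|w|^2}\,d\mu(w)-\phi(z)\right].
\end{multline*}
If $\log(1+|w|^2)$ is $\mu$-integrable, the contributions of the denominators cancel, and they can be erased.

\begin{theorem}[Complex orthogonal polynomials \cite{ZZ,Butez}]\label{thm:complex}
Assume that $(\phi,\nu)$ has the Bernstein--Markov property and that $K$ is non-thin at each of its points. In the complex case, $(\mu_n)$ satisfies a large deviation principle in $\MM_1(\CC)$ with speed $n^2$ and good rate function $I^{\CC}=I-\inf I$. That is, $I^\CC$ has compact level sets and, for every Borel set $A$,
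\[
-\inf_{\mathrm{Int}A}I^{\CC}\le\varliminf_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in A)\le\varlimsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in A)\le-\inf_{\mathrm{Clo}A}I^{\CC}.
\]
\end{theorem}

\begin{theorem}[Real orthogonal polynomials \cite{Butez}]\label{thm:real}
Make the same assumptions, and let the $R_k$ be real. In the real case, $(\mu_n)$ satisfies a large deviation principle in $\MM_1(\CC)$ with speed $n^2$ and good rate function
\[
I^{\RR}(\mu)=\begin{cases}\frac12\,(I(\mu)-\inf I)&\text{if $\mu$ is invariant under conjugation,}\\ +\infty&\text{otherwise.}\end{cases}
\]
\end{theorem}

The set $K$ may be unbounded, and no further condition is put on $K$ or $\phi$ at infinity. In \cite{Butez} these theorems are phrased for gases whose inverse temperature is set to $\beta_n=n^2$. These gases are the laws of the zeros of $P_n$, so the statements are the ones above. The side remarks of \cite{Butez} on other temperatures do not concern the zeros of $P_n$, and we do not discuss them.

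\subsection*{Kac polynomials and elliptic polynomials}

\begin{corollary}\label{cor:examples}
The conclusions of Theorems \ref{thm:complex} and \ref{thm:real} hold for:
\begin{enumerate}
\item Kac polynomials $\sum a_kX^k$, with $K$ the unit circle and $\phi=0$; in this case $\inf I=0$;
\item elliptic polynomials $\sum a_k\binom nk^{1/2}X^k$, with $K=\CC$ and $\phi(z)=\log(1+|z|^2)$.
\end{enumerate}
\end{corollary}

\subsection*{Outline of the article}

Section \ref{sec:def} sets the notation. Section \ref{sec:proof} proves the two theorems together, in four steps:
\begin{enumerate}
\renewcommand\labelenumi{\arabic{enumi})}
\item write probabilities as ratios of volumes;
\item estimate the volume of a ball by interpolation;
\item deduce the large deviation principle on the Riemann sphere;
\item remove the point at infinity.
\end{enumerate}
Section \ref{sec:examples} treats the two examples.

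Several ideas are borrowed, although we prove everything we need from them. Working on the sphere comes from \cite{ZZ,Hardy,Butez}. The possibility of arguing with potentials rather than with the coordinates of the zeros is raised in \cite[Section 1.6 of the arXiv version]{ZZ}. Comparisons between norms on the coefficients are used by Butez and Zeitouni \cite{BZ}, to pass from Gaussian coefficients to other ones. The growth of volumes of balls is the subject of Berman and Boucksom \cite{BB}, and Proposition \ref{prop:volume} is an elementary one-dimensional form of their Theorem A. Lagrange polynomials are used to bound such a volume from below by Orloski and Talebizadeh Sardari \cite[Section 2.3]{OS}, who build on Smith \cite{Smith}, in work on algebraic integers. Replacing explicit configurations by independent samples is as in \cite{DLR,GZ}. The comparison of real and complex volumes is standard in the geometry of numbers, and deriving a lower bound from the upper bound for a tilted model is the pattern of the G\"artner--Ellis theorem. Finally, the semicontinuity in Proposition \ref{prop:J} is due to \cite{ZZ}; our proof of it imitates the classical proof of Wiener's criterion.

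\section{Definitions and notations}\label{sec:def}

By stereographic projection we identify $\Sph=\CC\cup\{\infty\}$ with a sphere of diameter $1$ in $\RR^3$. The Euclidean distance becomes
\[
d(z,w)=\frac{|z-w|}{\sqrt{1+|z|^2}\sqrt{1+|w|^2}},\qquad d(z,\infty)=\frac1{\sqrt{1+|z|^2}},
\]
and the uniform probability measure $\omega$ has density $\pi^{-1}(1+|z|^2)^{-2}$ on $\CC$. We write $\MM$, or $\MM^\CC$, for the compact metrizable space of probability measures on $\Sph$. We write $\MM^\RR$ for the closed subset of those invariant under conjugation.

\begin{definition}[Potential and energy]
Let $g=\log d^2\le0$ and $\psi(z)=\phi(z)-\log(1+|z|^2)$. The potential of a positive measure $\mu$ on $\Sph$ is $u_\mu(x)=\int g(x,y)\,d\mu(y)$. For $\mu\in\MM$ we set
\[
\En(\mu)=-\frac12\int u_\mu\,d\mu\in[0,\infty],\qquad J(\mu)=\sup_K\,(u_\mu-\psi),\qquad I=\En+J.
\]
We call $\sigma\in\MM$ \emph{regular} if it has the same null sets as $\omega$ and if $u_\sigma$ is finite and continuous on $\Sph$.
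\end{definition}

We will see that $J$ is bounded, so that $I$ is well defined. On $\MM_1(\CC)$ it is the function of the introduction.

For $0<\rho<1$ we truncate the kernel as follows:
\[
g_\rho=\log\big(\rho+(1-\rho)d^2\big),\qquad u^\rho_\mu(x)=\int g_\rho(x,y)\,d\mu(y).
\]
The kernel $g_\rho$ is continuous, lies between $\log\rho$ and $0$, and decreases to $g$ as $\rho\downarrow0$. Hence $\En$ is lower semicontinuous, and $(x,\mu)\mapsto u_\mu(x)$ is upper semicontinuous. It follows that, for a compact set $L\subset\Sph$ and a lower semicontinuous function $h:L\to\RR$,
\begin{equation}\label{eq:open}
\{\mu\in\MM: u_\mu<h\text{ on }L\}\quad\text{is open.}
\end{equation}
Indeed, its complement is the projection of the compact set $\{(x,\mu)\in L\times\MM:u_\mu(x)\ge h(x)\}$.

\begin{definition}[Logarithmic volume]
Identify $\FF_n[X]$ with $\FF^{n+1}$ through the basis of monomials. For a Borel set $B\subset\CC_n[X]$, let $\vol_\FF(B)$ be the Lebesgue measure of $B\cap\FF_n[X]$ in $\FF^{n+1}$. With $q=\dim_\RR\FF$, we set
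\[
V_n^\FF(B)=\frac{2}{q\,n(n+1)}\log\vol_\FF(B).
\]
We omit $\FF$ from the notation in statements that hold in both cases.
\end{definition}

The normalization is chosen so that
\begin{equation}\label{eq:scaling}
V_n(e^{nt/2}B)=V_n(B)+t\qquad(t\in\RR).
\end{equation}

\begin{lemma}[Real and complex volumes]\label{lem:real}
If $B$ is the unit ball of a norm on $\CC_n[X]$, then $V_n^\RR(B)\le V_n^\CC(B)+\frac1n\log4$. If $B$ is also stable under conjugation of the coefficients, then $V_n^\CC(B)\le V_n^\RR(B)$.
\end{lemma}

\begin{proof}
Let $B'=B\cap\RR_n[X]$. The set $B'+iB'$ has complex volume $\vol_\RR(B)^2$. It is contained in $2B$, and it contains $B$ when $B$ is stable under conjugation.
\end{proof}

\section{Large deviations for orthogonal polynomials}\label{sec:proof}

In this section the assumptions of Theorem \ref{thm:complex} are in force. The Bernstein--Markov property for $n=1$, applied to the polynomials $1$ and $X$, shows that $\psi$ is bounded below on $K$.

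\subsection{Step 1: From probabilities to volumes}

For a nonzero $P\in\CC_n[X]$, let $\mu_P\in\MM$ be the empirical measure of its $n$ zeros, of which $n-\deg P$ are placed at $\infty$. It depends continuously on $P$. We ignore the polynomial $0$, which carries no volume. For a Borel set $A\subset\MM$, let
\[
\Omega_n(A)=\{P\in\CC_n[X]:\ \|P\|\le1,\ \mu_P\in A\}.
\]
The measure $\mu_P$ depends only on the direction of $P$. The direction of $P_n$ is uniform on the unit sphere of the Euclidean space $(\FF_n[X],\|\cdot\|)$, and so is the direction of a uniform point of its unit ball. Therefore $\PP(\mu_n\in A)=\vol\Omega_n(A)/\vol\Omega_n(\MM)$, that is,
\begin{equation}\label{eq:ratio}
\frac1{n(n+1)}\log\PP(\mu_n\in A)=\frac q2\,\Big(V_n(\Omega_n(A))-V_n(\Omega_n(\MM))\Big).
\end{equation}

Factoring $P$ gives a real number $c_P$ such that
\begin{equation}\label{eq:factor}
\frac{|P(z)|^2}{(1+|z|^2)^n}=\exp\big(n(c_P+u_{\mu_P}(z))\big)\qquad(z\in\CC).
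\end{equation}
Thus $\sup_K|P|^2e^{-n\phi}=\exp(n(c_P+J(\mu_P)))$. Since $\nu$ is a probability measure and the Bernstein--Markov property holds, there is a sequence $\eta_n\to0$, independent of $P$, with
\begin{equation}\label{eq:BM}
\frac1n\log\|P\|^2\le c_P+J(\mu_P)\le\frac1n\log\|P\|^2+\eta_n.
\end{equation}

\subsection{Step 2: The volume of a ball}

For a continuous function $h:\Sph\to\RR$, consider
\[
B_n(h)=\big\{P\in\CC_n[X]:\ |P(z)|^2\le(1+|z|^2)^ne^{nh(z)}\text{ for all }z\in\CC\big\}.
\]
This is the unit ball of a norm. By \eqref{eq:factor}, it contains $P$ exactly when $c_P+u_{\mu_P}\le h$ on $\CC$.

\begin{proposition}[Volume of a ball]\label{prop:volume}
Let $\sigma\in\MM$ be regular.
\begin{enumerate}
\item[(a)] For every continuous $h$, we have $\varlimsup_n V_n(B_n(h))\le\En(\sigma)+\int h\,d\sigma$.
\item[(b)] If $\sigma\in\MM^\FF$, we have $\varliminf_n V_n(B_n(u_\sigma))\ge-\En(\sigma)$.
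\end{enumerate}
\end{proposition}

\begin{proof}
If $\sigma\in\MM^\RR$, the ball $B_n(u_\sigma)$ is stable under conjugation. By Lemma \ref{lem:real}, it is therefore enough to treat $\FF=\CC$.

Let $x_0,\dots,x_n$ be independent with law $\sigma$. Almost surely they are distinct points of $\CC$. The random variable
\[
D_n=-\frac1{n(n+1)}\sum_{i\ne j}\log d(x_i,x_j)
\]
is nonnegative and has mean $\En(\sigma)$. By Vandermonde's formula, the linear map
\[
T:P\mapsto\big(P(x_i)(1+|x_i|^2)^{-n/2}\big)_{0\le i\le n}
\]
satisfies $|\det T|^2=\prod_{i\ne j}d(x_i,x_j)=e^{-n(n+1)D_n}$.

(a) The map $T$ multiplies volumes by $|\det T|^2$, and it sends $B_n(h)$ into the polydisc with radii $e^{nh(x_i)/2}$. Hence
\[
V_n(B_n(h))\le D_n+\frac1{n+1}\sum_{i=0}^nh(x_i)+\frac{\log\pi}n .
\]
The left side is not random, and we take expectations.

(b) Consider the Lagrange polynomials $L_i=\prod_{j\ne i}(X-x_j)/\sqrt{1+|x_j|^2}$, for which $c_{L_i}=0$. The matrix $(TL_0,\dots,TL_n)$ is diagonal, and its $i$-th entry has modulus $\prod_{j\ne i}d(x_i,x_j)$. Its determinant thus has modulus $|\det T|^2$, so that
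\[
|\det(L_0,\dots,L_n)|=|\det T|.
\]
Fix $\eps>0$. Each $\mu_{L_i}$ is within $2/(n+1)$, in total variation, of the empirical measure of $x_0,\dots,x_n$. By the law of large numbers and \eqref{eq:open}, with probability tending to $1$ all the $L_i$ belong to $B_n(u_\sigma+\eps)$. By Markov's inequality, $D_n\le\En(\sigma)+\eps$ with probability at least $\eps/(\En(\sigma)+\eps)$. For large $n$ we may thus fix points with both properties. Then $B_n(u_\sigma+\eps)$ contains every $\sum t_iL_i$ with $|t_i|\le1/(n+1)$, and
\[
\vol B_n(u_\sigma+\eps)\ge\Big(\frac\pi{(n+1)^2}\Big)^{n+1}e^{-n(n+1)(\En(\sigma)+\eps)}.
\]
By \eqref{eq:scaling}, this gives $\varliminf_n V_n(B_n(u_\sigma))\ge-\En(\sigma)-2\eps$.
\end{proof}

The next lemma will be used twice, once for each large deviation bound.

\begin{lemma}[Covering by balls]\label{lem:cover}
Let $F:\MM\to\RR$ be lower semicontinuous, let $C\subset\MM$ be closed and let $b\in\RR$. Suppose that for each $\mu\in C$ there is a regular $\sigma$ with
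\begin{equation}\label{eq:test}
\En(\sigma)+\int u_\mu\,d\sigma-F(\mu)<b.
\end{equation}
Then $\varlimsup_n V_n\big(\{P:\ \mu_P\in C,\ c_P+F(\mu_P)\le0\}\big)<b$.
\end{lemma}

\begin{proof}
Fix $\mu\in C$ and a corresponding $\sigma$. By monotone convergence, for small $\rho$ and $\eps$ the continuous function $h=u^\rho_\mu-F(\mu)+2\eps$ satisfies $\En(\sigma)+\int h\,d\sigma<b$. Proposition \ref{prop:volume}(a) gives $\varlimsup_n V_n(B_n(h))<b$. By \eqref{eq:open}, the set
\[
U=\{\lambda\in\MM:\ u_\lambda<u_\mu^\rho+\eps\text{ on }\Sph,\ F(\lambda)>F(\mu)-\eps\}
\]
is an open neighborhood of $\mu$. If $\mu_P\in U$ and $c_P+F(\mu_P)\le0$, then $P\in B_n(h)$. Finitely many such neighborhoods cover the compact set $C$, and we add the volumes of the corresponding balls.
\end{proof}

\subsection{Step 3: Large deviations on the sphere}

\subsubsection{Study of the rate function}

We need two facts: $J$ is lower semicontinuous, and regular measures suffice to approximate $I$.

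\begin{proposition}[Semicontinuity of $J$]\label{prop:J}
Let $K\subset\CC$ be any nonempty set which is non-thin at each of its points, and let $\psi$ be any continuous function on $K$ which is bounded below. Then $J(\mu)=\sup_K(u_\mu-\psi)$ is lower semicontinuous and bounded on $\MM$.
\end{proposition}

\begin{proof}
Let $\mu_k\to\mu$ in $\MM$ with $J(\mu_k)\le c$, and let $z_0\in K$ satisfy $u_\mu(z_0)>-\infty$. We have to show that
\[
\gamma:=\psi(z_0)+c-u_\mu(z_0)
\]
is nonnegative. We glue pieces of the $\mu_k$, one for each dyadic annulus around $z_0$, and apply Definition \ref{def:thin} to the resulting potential.

Write $r(y)=d(z_0,y)$ and $A_j=\{2^{-j-1}\le r\le2^{-j}\}$ for $j\ge1$. Choose a continuous $\chi_j:\Sph\to[0,1]$ equal to $1$ on $\{2^{-j-2}\le r\le2^{-j+1}\}$ and to $0$ outside $\{2^{-j-3}<r<2^{-j+2}\}$. Then $\sum_j\chi_j\le5$. If $x\in A_j$ and $\chi_j(y)<1$, the triangle inequality gives $d(x,y)\ge\frac12\max(r(x),r(y))$. So on $A_j\times\Sph$ the kernel $(1-\chi_j(y))g(x,y)$ is continuous, and it is dominated by the $\mu$-integrable function $|g(z_0,y)|+\log4$. Dominated convergence, along any sequence $x_j\in A_j$, shows that
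\[
\sup_{A_j}|u_{(1-\chi_j)\mu}-u_\mu(z_0)|\xrightarrow[j\to\infty]{}0 .
\]
For fixed $j$, this kernel is uniformly continuous and $\chi_j\,g(z_0,\cdot)$ is continuous. We can therefore choose $k=k_j$ such that
\[
\sup_{A_j}|u_{(1-\chi_j)\mu_k}-u_{(1-\chi_j)\mu}|\le2^{-j},\qquad|u_{\chi_j\mu_k}(z_0)-u_{\chi_j\mu}(z_0)|\le2^{-j}.
\]
Set $\lambda_j=\chi_j\mu_{k_j}$. Since $u_{\mu_{k_j}}\le\psi+c$ on $K$, we obtain
\[
u_{\lambda_j}\le\gamma+o(1)\ \text{ uniformly on }K\cap A_j,\qquad\sum_j|u_{\lambda_j}(z_0)|\le5|u_\mu(z_0)|+1<\infty .
\]
For large $m$, the measure $\Lambda_m=\sum_{j\ge m}\lambda_j$ is carried by a compact subset of $\CC$ on which $g(z_0,\cdot)\le-1$, so it has finite mass. Its potential is then the sum of a subharmonic function and a continuous function on $\CC$. Moreover $u_{\Lambda_m}\le u_{\lambda_j}$ for $j\ge m$, because $g\le0$. Non-thinness gives
\[
\sum_{j\ge m}u_{\lambda_j}(z_0)=u_{\Lambda_m}(z_0)=\varlimsup_{z\to z_0,\ z\in K\setminus\{z_0\}}u_{\Lambda_m}(z)\le\gamma .
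\]
Letting $m\to\infty$ yields $\gamma\ge0$. Hence $J$ is lower semicontinuous.

Clearly $J\le-\inf_K\psi$. If $J(\mu)=-\infty$, then $J(t\mu+(1-t)\omega)=-\infty$ for $0<t<1$, and so $J(\omega)=-\infty$ by semicontinuity. This is impossible since $u_\omega$ is finite. Thus $J$ is finite, and it attains its minimum on the compact space $\MM$.
\end{proof}

Up to a constant, the truncated potentials are themselves potentials.

\begin{lemma}[Smoothing]\label{lem:smooth}
For $\mu\in\MM^\FF$ and $0<\rho<1$ there is a regular $\mu^\rho\in\MM^\FF$ with $u_{\mu^\rho}=u_\mu^\rho-\kappa_\rho$, where $\kappa_\rho\ge0$ depends only on $\rho$. As $\rho\to0$, we have $\kappa_\rho\to0$ and $\mu^\rho\to\mu$. Moreover,
\begin{equation}\label{eq:energy}
-2\En(\mu)-\kappa_\rho\le\int u_\mu\,d\mu^\rho\le-2\En(\mu^\rho)+\kappa_\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ have law $\omega$. By rotation invariance $u_\omega(z)=u_\omega(\infty)$, which reads $\EE\log|z-W|^2=\log(1+|z|^2)$. By scaling, the law $\omega_0$ of $\sqrt\rho\,W$ has potential
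\[
u_{\omega_0}(z)=\log\frac{\rho+|z|^2}{1+|z|^2}-\kappa_\rho=g_\rho(z,0)-\kappa_\rho,\qquad\kappa_\rho=\EE\log(1+\rho|W|^2),
\]
and the resulting identity also holds at $\infty$. Let $\omega_y$ be the image of $\omega_0$ under an isometry of $\Sph$ sending $0$ to $y$; the choice does not matter, as $\omega_0$ is radial. Then $\mu^\rho=\int\omega_y\,d\mu(y)$ is regular and has the stated potential. The construction commutes with isometries, and in particular with conjugation. We have $\mu^\rho\to\mu$ because $\EE\,d(0,\sqrt\rho\,W)\to0$.

To get \eqref{eq:energy}, integrate the inequality $u_\mu\le u_{\mu^\rho}+\kappa_\rho$ against $\mu$ and against $\mu^\rho$, and use $\int u_{\mu^\rho}\,d\mu=\int u_\mu\,d\mu^\rho$.
\end{proof}

\begin{lemma}[Regular measures suffice]\label{lem:approx}
Let $G\subset\MM$ be open, let $\mu\in G\cap\MM^\FF$ satisfy $I(\mu)<\infty$, and let $\eps>0$. There is a regular $\sigma\in G\cap\MM^\FF$ with $I(\sigma)\le I(\mu)+2\eps$.
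\end{lemma}

\begin{proof}
Put $c=J(\mu)+\eps$ and $\psi(\infty)=\inf_K\psi$. Then $\psi$ is lower semicontinuous on the compact set $K\cup\{\infty\}$. By \eqref{eq:open}, the set
\[
G'=\{\lambda\in G:\ u_\lambda<\psi+c\text{ on }K\cup\{\infty\}\}
\]
is open, and $J\le c$ on it. It is enough to find $\lambda\in G'\cap\MM^\FF$ with $\En(\lambda)<\En(\mu)+\eps$. Indeed \eqref{eq:energy} gives $\En(\lambda^\rho)\le\En(\lambda)+\kappa_\rho$, so that $\sigma=\lambda^\rho$ works for small $\rho$.

The choice $\lambda=\mu$ can fail only because of the condition at $\infty$, so we add a little mass near that point. For small $s>0$, let
\[
\lambda=(1-t)\mu+t\tau,\qquad\tau=(\delta_\infty)^s,\qquad t=\frac{|\psi(\infty)+c|+1}{\log(1/s)}.
\]
Then $\lambda\in\MM^\FF$ and $u_\lambda(\infty)\le tu_\tau(\infty)\le t\log s<\psi(\infty)+c$. On $K$ we have
\[
u_\lambda\le(1-t)(\psi+J(\mu))\le\psi+J(\mu)-t(\psi(\infty)+J(\mu)).
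\]
Since $t\to0$ as $s\to0$, it follows that $\lambda\in G'$ for small $s$. Finally, the functions $tu_\tau=t(g_s(\cdot,\infty)-\kappa_s)$ are uniformly bounded and tend to $0$ at each point of $\CC$. We also have $\mu(\{\infty\})=0$, because $\En(\mu)<\infty$. By dominated convergence,
\[
\En(\lambda)=(1-t)^2\En(\mu)-(1-t)\int tu_\tau\,d\mu-\frac t2\int tu_\tau\,d\tau\xrightarrow[s\to0]{}\En(\mu).\qedhere
\]
\end{proof}

\subsubsection{Large deviations upper bound}

\begin{proposition}\label{prop:upper}
For every closed set $C\subset\MM$, we have $\varlimsup_nV_n(\Omega_n(C))\le-\inf_{C\cap\MM^\FF}I$.
\end{proposition}

\begin{proof}
Since $\mu_P\in\MM^\FF$ for $P\in\FF_n[X]$, we may assume that $C\subset\MM^\FF$. Let $b>-\inf_CI$ and $\mu\in C$. By \eqref{eq:energy} and the lower semicontinuity of $\En$,
\[
\varlimsup_{\rho\to0}\Big(\En(\mu^\rho)+\int u_\mu\,d\mu^\rho\Big)\le-\varliminf_{\rho\to0}\En(\mu^\rho)\le-\En(\mu),
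\]
whether $\En(\mu)$ is finite or not. So \eqref{eq:test} holds with $F=J$ and $\sigma=\mu^\rho$ for small $\rho$. By \eqref{eq:BM},
\[
e^{-n\eta_n/2}\,\Omega_n(C)\subset\{P:\ \mu_P\in C,\ c_P+J(\mu_P)\le0\}.
\]
Lemma \ref{lem:cover} and \eqref{eq:scaling} now give $\varlimsup_nV_n(\Omega_n(C))<b$.
\end{proof}

\subsubsection{Large deviations lower bound}

\begin{proposition}\label{prop:lower}
For every open set $G\subset\MM$, we have $\varliminf_nV_n(\Omega_n(G))\ge-\inf_{G\cap\MM^\FF}I$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:approx}, it suffices to prove the bound $-I(\sigma)$ for a regular $\sigma\in G\cap\MM^\FF$. We show that most polynomials in $B_n(u_\sigma)$ satisfy $\mu_P\in G$. Let
\[
F(\mu)=\sup_\CC\,(u_\mu-u_\sigma),\qquad\text{so that}\qquad B_n(u_\sigma)=\{P:\ c_P+F(\mu_P)\le0\}.
\]
The plane is non-thin at every point, by the submean inequality. Hence $F$ is finite and lower semicontinuous by Proposition \ref{prop:J}.

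Let $\mu\ne\sigma$. The distributional Laplacian of $u_\mu-u_\sigma$ on $\CC$ is the restriction of $4\pi(\mu-\sigma)$ to $\CC$, which is not zero since $\sigma(\CC)=1$. So $u_\mu-u_\sigma$ is not almost everywhere constant. As $\sigma$ has the same null sets as Lebesgue measure, we get $\int(u_\mu-u_\sigma)\,d\sigma<F(\mu)$, that is,
\[
\En(\sigma)+\int u_\mu\,d\sigma-F(\mu)<-\En(\sigma).
\]
Lemma \ref{lem:cover} with $C=\MM\setminus G$, followed by Proposition \ref{prop:volume}(b), gives
\[
\varlimsup_nV_n\big(\{P\in B_n(u_\sigma):\mu_P\notin G\}\big)<-\En(\sigma)\le\varliminf_nV_n(B_n(u_\sigma)).
\]
For large $n$, the set $B'_n=\{P\in B_n(u_\sigma):\mu_P\in G\}$ therefore has at least half the volume of $B_n(u_\sigma)$, and $\varliminf_nV_n(B_n')\ge-\En(\sigma)$.

Every $P\in B_n(u_\sigma)$ satisfies $c_P+J(\mu_P)\le J(\sigma)$, hence $\|P\|^2\le e^{nJ(\sigma)}$ by \eqref{eq:BM}. Thus $e^{-nJ(\sigma)/2}B'_n\subset\Omega_n(G)$, and \eqref{eq:scaling} yields $\varliminf_nV_n(\Omega_n(G))\ge-\En(\sigma)-J(\sigma)$.
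\end{proof}

\subsubsection{Normalization}

Propositions \ref{prop:upper} and \ref{prop:lower}, applied to the whole space, give
\begin{equation}\label{eq:total}
\lim_{n\to\infty}V^\FF_n(\Omega_n(\MM))=-\inf_{\MM^\FF}I .
\end{equation}
This number is finite, because $I$ is bounded below and $I(\omega)<\infty$. When the $R_k$ are real, the unit ball of $\|\cdot\|$ is stable under conjugation. By Lemma \ref{lem:real}, the limit \eqref{eq:total} is then the same for $\RR$ and for $\CC$. So in both cases $\inf_{\MM^\FF}I=\inf_\MM I$.

Inserting the two propositions and \eqref{eq:total} into \eqref{eq:ratio}, we find that $(\mu_n)$ satisfies a large deviation principle in $\MM$ with speed $n^2$. The rate function equals $\frac q2(I-\inf_\MM I)$ on the closed set $\MM^\FF$ and $+\infty$ elsewhere. It is lower semicontinuous on a compact space, so its level sets are compact.

\subsection{Step 4: Return to the plane}

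A sequence of probability measures on $\CC$ which converges vaguely to a probability measure also converges weakly. Hence $\MM_1(\CC)$ is the topological subspace $\{\mu:\mu(\{\infty\})=0\}$ of $\MM$, and its open and closed sets are the traces of those of $\MM$. Almost surely $P_n$ has degree $n$, so that $\mu_n$ lies in this subspace. Outside the subspace $I=+\infty$, since an atom makes the energy infinite. Taking traces therefore changes neither the probabilities, nor the infima, nor the level sets. This proves Theorems \ref{thm:complex} and \ref{thm:real}.\qed

\section{Large deviations for Kac and elliptic polynomials}\label{sec:examples}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
For Kac polynomials, take $\phi=0$ and let $\nu$ be uniform on the unit circle. The monomials $R_k=X^k$ are orthonormal. For elliptic polynomials, take $\phi(z)=\log(1+|z|^2)$ and $\nu=\omega$. The monomials are orthogonal by radial symmetry, and
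\[
\|X^k\|^2=\int_0^\infty\frac{s^k\,ds}{(1+s)^{n+2}}=\frac{k!\,(n-k)!}{(n+1)!}.
\]
We may thus take $R_k=\sqrt{n+1}\binom nk^{1/2}X^k$; the common factor has no effect on the zeros.

In both examples $\sum_k|R_k|^2e^{-n\phi}=n+1$ on $K$. The Cauchy--Schwarz inequality gives $\sup_K|P|^2e^{-n\phi}\le(n+1)\|P\|^2$, hence the Bernstein--Markov property. A connected set with more than one point is non-thin at every point of its closure \cite[Theorem 3.8.3]{Ransford}, so both theorems apply.

For Kac polynomials, $\Omega_n(\MM)$ is the standard unit ball of $\CC^{n+1}$, whose volume is $\pi^{n+1}/(n+1)!$. Then \eqref{eq:total} shows that $\inf I=0$.
\end{proof}

\end{document}
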